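\documentclass[letterpaper,conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[compress]{cite}

\renewcommand{\theenumi}{\textit{\roman{enumi}}}

\newtheorem{lemma}{\sc Lemma}
\newtheorem{theorem}[lemma]{\sc Theorem}
\newtheorem{corollary}[lemma]{\sc Corollary}
\newtheorem{remark}{\sc Remark}
\newtheorem{assumption}{\sc Assumption}
\newtheorem{definition}{\sc Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lnorm}[1]{\|#1\|_{L^2}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\Cov}{Cov}

\title{Quadratic Gaussian Privacy Games with a Split Sender}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the quadratic Gaussian privacy game, the optimal message is a linear combination of the state and the private information. We ask whether its cost can be attained when these are held by two different senders, who have a common objective but speak only in public and share no secret key. For the limit of many independent copies of the game, with messages of unrestricted size, we answer this question in all dimensions and for every positive privacy ratio. Simultaneous messages attain the single-sender cost if and only if the mutual information between the senders' data is at least the sum of the mutual informations between each sender's data and the optimal message, all suitably conditioned. A similar criterion applies when the holder of the state speaks first, and nothing is lost when the holder of the private information speaks first. Lattice policies establish sufficiency, and the converse covers all measurable policies.
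\end{abstract}

\section{Introduction}
The party that takes a measurement is often not the party whose privacy is at stake. A meter records the consumption of a building, while only the occupants know the habits that the record may expose. Protecting the occupants then requires the two parties to coordinate, and their coordination may itself be overheard.

In the privacy game of Farokhi, Sandberg, Shames, and Cantoni~\cite{FSSC}, a single sender knows both a Gaussian state $x$ and correlated private information $w$. It wants $x$ to be estimated well and $w$ badly. An optimal message has the form $u=x-Lw$, which cannot be computed without both variables. Here, we give $x$ to one sender and $w$ to another, and we make all their communication public. To match the single sender, they must disclose $u$ and, in the mean-square sense, nothing more.

Specifically, let $J$ be the mutual information between $x$ and $w$, and let $J_x$ and $J_w$ be the mutual informations of $u$ with $x$ and with $w$. All three are conditioned on the side information and on the part of $u$, if any, that depends on $x$ alone. We show that the cost per copy, over $n$ independent copies, can be driven to the single-sender cost as $n\to\infty$ by simultaneous messages if and only if
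\begin{align*}
J_x+J_w\leq J.
\end{align*}
If the holder of $x$ speaks first, the condition becomes $J_x\leq J$. If the holder of $w$ speaks first, no condition is needed. Unless $x$ and $w$ are independent given the side information, the single-sender cost is never attained at finite $n$. When the conditions fail, we prove that the loss is bounded away from zero, but we do not compute it.

The single-sender problem is well understood. Linear messages are optimal among all policies by the work of Tamura~\cite{Tamura} and of Kaz{\i}kl{\i}, Gezici, and Y\"uksel~\cite{KGY}, and Nageswaran~\cite{Nageswaran} solves a related problem in which one user must let a linear function be recovered. Two-agent Gaussian privacy is treated in~\cite{MS}, with leakage measured by mutual information. In cryptography, a function is disclosed privately by simultaneous messages with the help of secret correlated randomness~\cite{FKN,CKY}. Our senders have only the correlation of their data. Tyagi, Narayan, and Gupta~\cite{TNG} use that same resource, for finite alphabets, in the opposite task of computing a function while hiding its value from the public.

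Our policies are assembled from known parts. Reducing two sources modulo a common lattice to convey their difference is due to Krithivasan and Pradhan~\cite{KP}, following K\"orner and Marton~\cite{KM}. The decoding and hiding properties of random lattices go back to~\cite{Poltyrev,LLBS}, and our sequential policies are in the spirit of Song, Cuff, and Poor~\cite{SCP}. The main contribution is the matching converse, which shows that no policy reaches the single-sender cost where lattices do not. It ends with a chain-rule argument familiar from key agreement~\cite{Maurer,AC}. That argument cannot be applied directly, because mean-square privacy places no bound on the information in the transcript. Lemma~\ref{lem:converse} closes this gap.

Section~\ref{sec:problem} describes the game and recalls its single-sender solution. Section~\ref{sec:results} contains the criteria and their proofs. Section~\ref{sec:example} revisits the example of~\cite{FSSC}, and Section~\ref{sec:conclusions} lists what remains open.

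\section{Problem Formulation} \label{sec:problem}
Let $x\in\R^{n_x}$ be the state, $w\in\R^{n_w}$ the private information, and $z\in\R^{n_z}$ the side information. We write $V_{xy}=\E\{xy^\top\}$ and $\Lnorm{x}=(\E\|x\|^2)^{1/2}$, where $\|\cdot\|$ is the Euclidean norm. Differential entropy $h$ and mutual information $I(\cdot\,;\cdot)$ are in nats. A superscript $n$ denotes $n$ independent copies, on which matrices act copy by copy. The letters $c$ and $C$ stand for positive constants that depend only on the single-copy model and may change from line to line.

\begin{assumption} \label{assum:Gaussian}
The vector $(x,w,z)$ is Gaussian, its mean is zero, and its covariance is positive definite. The privacy ratio $\delta$ is positive.
\end{assumption}

This assumption is in force throughout. The game is played on $n$ copies. Every player observes $z^n$ and a public random variable $\omega$ that is independent of the data.

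\subsection{Senders}
Sender $S_x$ observes $x^n$ and transmits $y_x$. Sender $S_w$ observes $w^n$ and transmits $y_w$. A message takes values in any standard Borel space. It is a measurable function of what its sender has observed and of a private random seed, the two seeds being independent of each other and of everything else. We consider three \emph{orders of speech}: simultaneous, $S_x$ first, and $S_w$ first. In the last two, the second sender also observes the first message.

\subsection{Receiver and Malicious Agent}
Both observe the transcript $y=(y_x,y_w,z^n,\omega)$ and know the senders' policies. The receiver estimates $x^n$ and the malicious agent estimates $w^n$, each under squared error. Their best responses are the conditional means $\hat x=\E\{x^n|y\}$ and $\hat w=\E\{w^n|y\}$. We use a hat in the same way for other variables.

\subsection{Value of the Game}
The senders commit to their policies, as Stackelberg leaders, and share the cost
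\begin{align*}
F=\frac1n\left(\E\|x^n-\hat x\|^2-\delta\,\E\|w^n-\hat w\|^2\right).
\end{align*}
For a given order of speech, $F_n$ denotes the infimum of $F$ over all pairs of policies.

Subtracting $\E\{x|z\}$ from $x$ and $\E\{w|z\}$ from $w$ changes no estimation error and makes the data independent of $z$. From now on, $x$ and $w$ denote these residuals, and $z^n$ is absorbed into $\omega$. Thus $s=(x,w)$ has covariance $\Xi>0$, which is the original covariance conditioned on $z$.

The next lemma is the known single-sender solution~\cite{FSSC,Tamura,KGY}, in the coordinates that we need.

\begin{lemma} \label{lem:single}
There are a matrix $L\in\R^{n_x\times n_w}$ with $L^\top L<\delta I$ and independent nondegenerate Gaussian vectors $a\in\R^{n_x}$ and $b\in\R^{n_w}$ such that
\begin{align} \label{eqn:ab}
x=a+Lb,\qquad w=\delta^{-1}L^\top a+b.
\end{align}
Moreover, $L=0$ if and only if $V_{xw}=0$. Put
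\begin{align*}
u=x-Lw=(I-\delta^{-1}LL^\top)a,
\end{align*}
$Q=(I-\delta^{-1}LL^\top)^{-1}$, $R=\delta I-L^\top L$, and $F^*=-\trace(RV_{bb})$. Every transcript, however it is generated, satisfies
\begin{align} \label{eqn:excess}
n(F-F^*)=\Lnorm{Q^{1/2}(u^n-\hat u)}^2+\Lnorm{R^{1/2}\hat b}^2.
\end{align}
In particular, a single sender attains the minimum cost $F^*$ by transmitting $u^n$.
\end{lemma}

\begin{proof}
Let $G=\diag(I,-\delta I)$. Let $\Pi_\pm$ be the projections onto the positive and negative spectral subspaces of $\Xi^{1/2}G\Xi^{1/2}$, which have dimensions $n_x$ and $n_w$. The vectors $s_\pm=\Xi^{1/2}\Pi_\pm\Xi^{-1/2}s$ are independent and sum to $s$. Their supports are $G$-orthogonal subspaces, and $G$ is negative definite on the support of $s_-$. That subspace contains no nonzero vector $(x,0)$, so it is a graph $\{(Lb,b)\}$ with $L^\top L<\delta I$. Its $G$-orthogonal complement is $\{(a,\delta^{-1}L^\top a)\}$. This proves~\eqref{eqn:ab}. It follows that $V_{xw}=\delta^{-1}V_{aa}L+LV_{bb}$, which vanishes if $L=0$ and satisfies $\trace(L^\top V_{xw})>0$ otherwise.

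Expanding~\eqref{eqn:ab} gives the identity $\|x\|^2-\delta\|w\|^2=u^\top Qu-b^\top Rb$. Apply it to the estimation errors and use the orthogonality of $\hat b$ and $b^n-\hat b$ to obtain~\eqref{eqn:excess}.
\end{proof}

\begin{definition}
An order of speech is \emph{lossless} if $F_n\to F^*$ as $n\to\infty$.
\end{definition}

Let $r$ be the rank of $L$. After rotating $x$, which does not affect the cost, the first $n_x-r$ rows of $L$ vanish and the remaining rows form a matrix $L_1$ of full row rank. Accordingly, we write
\begin{align*}
x=(x_0,x_1),\qquad u=(x_0,u_1),\qquad u_1=x_1-L_1w.
\end{align*}
The block $x_0$, which may be empty, is the part of $u$ that $S_x$ can compute alone. Define
\begin{align*}
J=I(x;w|x_0),\quad J_x=I(x;u|x_0),\quad J_w=I(w;u|x_0).
\end{align*}
Since $h(u_1|x_0,w)=h(x_1|x_0,w)$, for $r\geq1$ we have
\begin{subequations} \label{eqn:entropies}
\begin{align}
J_x+J_w-J&=h(u_1|x_0)-h(x_1|u),\\
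J_x-J&=h(x_1|x_0,w)-h(x_1|u).
\end{align}
\end{subequations}
The sign of each expression is therefore found by comparing the determinants of two $r\times r$ covariance matrices.

\section{Main Results} \label{sec:results}
We first show that the limit in $n$ cannot be avoided. The proof uses the cut-and-paste property of public protocols; see, e.g.,~\cite{BJKS}.

\begin{theorem} \label{tho:finite}
If $V_{xw}\neq0$, then $F_n\geq F^*+ce^{-Cn}$ for every $n$ and each order of speech.
\end{theorem}

\begin{proof}
Fix the policies, put $\varepsilon^2=F-F^*$, and omit the superscript $n$. If the same policies were run on independent $x$ and $w$, these would remain independent given $y$, because each message updates only the law of its sender's data. By Bayes' rule, the actual law of $(x,w)$ given $y$ is thus $p(x,w)$ times a product measure, where $p$ is the prior density.

Let $s'=(x',w')$ be a conditionally independent copy of $s$ given $y$, with corresponding $u',a',b'$. Exchanging $w$ and $w'$ in the integral gives
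\begin{align} \label{eqn:swap}
2\E\|u-\hat u\|^2&=\E\|u-u'\|^2\nonumber\\
&=\E\left\{\frac{p(x,w')p(x',w)}{p(x,w)p(x',w')}\|d\|^2\right\},
\end{align}
where
\begin{align*}
d&=(x-x')+L(w-w')\\
&=(I+\delta^{-1}LL^\top)(a-a')+2L(b-b').
\end{align*}
By~\eqref{eqn:excess}, we have $\E\|a-a'\|^2\leq C\varepsilon^2n$ and
\begin{align*}
\E\|L(b-b')\|^2\geq 2n\trace(LV_{bb}L^\top)-C\varepsilon^2n.
\end{align*}
We may assume that $\varepsilon$ is below a small constant, since otherwise there is nothing to prove. As $L\neq0$, it follows that $\E\|d\|^2\geq cn$. Both $s$ and $s'$ have the prior law, so $\E\|d\|^4\leq Cn^2$. By the Paley--Zygmund and Markov inequalities, there is an event of probability at least $c$ on which $\|d\|^2\geq cn$ and $\|s\|^2+\|s'\|^2\leq Cn$. On this event, the ratio in~\eqref{eqn:swap} is at least $e^{-Cn}$. Hence $\E\|u-\hat u\|^2\geq cne^{-Cn}$, and~\eqref{eqn:excess} completes the proof.
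\end{proof}

The criteria rest on two lemmas. The first says that a single lattice can preserve one Gaussian vector and hide another, whatever the shapes of their covariances, provided that the first has the smaller entropy. It is a variant of the averaging arguments in~\cite{Poltyrev,LLBS}.

\begin{lemma} \label{lem:lattice}
Let $g,t\in\R^k$ be nondegenerate zero-mean Gaussian vectors with $h(g)<h(t)$. There are lattices $\Lambda_n\subset\R^{kn}$ such that $g^n$ can be recovered from $g^n\bmod\Lambda_n$ with probability tending to one, while
\begin{align*}
\Lnorm{\E\{t^n\,|\,t^n\bmod\Lambda_n\}}^2=o(n).
\end{align*}
\end{lemma}

\begin{proof}
Choose $\nu\in\R$ and $\alpha\in(0,1)$ with $h(g)<\nu<h(\sqrt{1-\alpha}\,t)$. By Siegel's mean value theorem~\cite{Siegel}, for $kn\geq2$ there is a random lattice $\Lambda\subset\R^{kn}$ of covolume $e^{n\nu}$ such that
\begin{align*}
\E\sum_{\lambda\in\Lambda\setminus\{0\}}f(\lambda)=e^{-n\nu}\int_{\R^{kn}}f
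\end{align*}
for every nonnegative measurable $f$.

Let $p$ be the density of $g^n$. A decoder that samples from the posterior given $g^n\bmod\Lambda$ errs with conditional probability $T/(p(g^n)+T)$, where $T=\sum_{\lambda\neq0}p(g^n+\lambda)$. This is concave in $T$. The error probability, averaged over $\Lambda$, is therefore at most $\E\{(1+e^{n\nu}p(g^n))^{-1}\}$, which tends to zero by the law of large numbers.

Next, write $t^n=t'+t''$, where $t'$ and $t''$ are independent Gaussian vectors whose covariances are $1-\alpha$ and $\alpha$ times that of $t^n$. Let $p'$ be the density of $t'$, and define
\begin{align*}
D_\Lambda&=n\nu-h(t'\bmod\Lambda)\\
&=\E_{t'}\log\Big(e^{n\nu}\sum_{\lambda\in\Lambda}p'(t'+\lambda)\Big)\geq0.
\end{align*}
By Jensen's inequality, the average of $D_\Lambda$ is at most $\E\log(1+e^{n\nu}p'(t'))$. This is $o(n)$, because $\nu+n^{-1}\log p'(t')$ converges in $L^1$ to a negative number. We can thus choose $\Lambda_n$ so that the sum of the error probability and $D_{\Lambda_n}/n$ tends to zero.

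Put $\tau=t^n\bmod\Lambda_n$. Then $I(t'';\tau)=h(\tau)-h(\tau|t'')\leq D_{\Lambda_n}$. For a standard Gaussian $X\in\R^N$, the maximum-entropy bound on $h(X|\tau)$ gives
\begin{align*}
I(X;\tau)&\geq-\frac N2\log\Big(1-\frac{\Lnorm{\E\{X|\tau\}}^2}{N}\Big)\\
&\geq\tfrac12\Lnorm{\E\{X|\tau\}}^2.
\end{align*}
Whitening $t''$, we get $\Lnorm{\E\{t''|\tau\}}^2=o(n)$. Finally, $\E\{t''|t^n\}=\alpha t^n$, so $\E\{t''|\tau\}=\alpha\E\{t^n|\tau\}$.
\end{proof}

In the second lemma, $v$ is one sender's data, $m$ is its message, and $m'$ is the other message. Together, the messages disclose $g$ and hide $t$. We show that $m$ alone then carries almost no information about $g$, so that $m'$ must carry a definite amount of information about $v$. The auxiliary variable $q$ is needed only when $S_x$ speaks first.

\begin{lemma} \label{lem:converse}
Let $(v,g,t)$ be zero-mean and jointly Gaussian, with $g,t\in\R^k$ and
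\begin{align} \label{eqn:hyp}
\Cov(g|v)>0,\qquad V_{tg}=0,\qquad V_{tv}=V_{gv}.
\end{align}
Let $v_0$ be a possibly empty subvector of $v$, and let $0<\varepsilon\leq\eta\leq1$. Let $m,m'$ be random elements such that $m$ is independent of $(g^n,t^n)$ given $v^n$. Suppose that the conditional means given $(m,m')$ satisfy
\begin{align*}
\Lnorm{g^n-\hat g},\ \Lnorm{v_0^n-\hat v_0},\ \Lnorm{\hat t}\leq\varepsilon\sqrt n.
\end{align*}
Put $q=v_0^n+\sqrt\eta\,\xi$, where $\xi$ is standard Gaussian and independent of everything else. Then
\begin{align*}
I(v^n;m'|m,q)\geq nI(v;g)-Cn\sqrt{\varepsilon/\eta},
\end{align*}
where $C$ depends only on the law of $(v,g,t)$.
\end{lemma}

\begin{proof}
Applying one invertible matrix to both $g$ and $t$ changes only the constants, so assume $V_{gg}=I$. Put $\kappa=\sqrt{\varepsilon/\eta}$ and $g_\kappa=g^n-\kappa t^n$. We bound the entropy of $g_\kappa$ from both sides.

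\emph{Step 1: lower bound.} By~\eqref{eqn:hyp}, $(v^n,g_\kappa)$ has the same law as $(v^n,(1-\kappa)g^n+N)$, where $N$ is independent Gaussian noise with covariance $(2\kappa-\kappa^2)I+\kappa^2V_{tt}$ per copy. The two laws remain equal when $(m,q)$ is adjoined, because $(m,q)$ is generated from $v^n$. Lieb's form of the entropy power inequality~\cite{Lieb} states that
\begin{align*}
h(\sqrt\lambda X+\sqrt{1-\lambda}\,Y)\geq\lambda h(X)+(1-\lambda)h(Y)
\end{align*}
for $\lambda\in[0,1]$ and independent $X,Y$ with finite entropies and second moments. Discard the part of $N$ with covariance $\kappa^2V_{tt}$, which can only lower the entropy. Apply the inequality conditionally on $(m,q)$, with $\lambda=(1-\kappa)^2$, $X=g^n$, and $Y$ standard Gaussian. Since $h(Y)=h(g^n)$ and $1-\lambda\geq\kappa$, we get
\begin{align} \label{eqn:lower}
h(g_\kappa|m,q)\geq h(g^n|m,q)+\kappa I(g^n;m,q).
\end{align}

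\emph{Step 2: upper bound.} Choose $\gamma>0$ with $\Cov(g|v)\geq\gamma I$. Put $A=(q,g^n)$, $A_\kappa=(q,g_\kappa)$, and $D=\diag(\eta I,\gamma I)$. Jointly with $m$, the vector $A$ has the law of $\theta+N'$, where $N'$ is Gaussian with covariance $D$ and independent of $(\theta,m)$, and $\E\|\theta\|^2\leq Cn$. Let $p(\cdot|m)$ be the conditional density of $A$. The function
\begin{align*}
\Psi_m(\alpha)=\log p(\alpha|m)+\tfrac12\alpha^\top D^{-1}\alpha
\end{align*}
is the logarithm of a Laplace transform and is therefore convex. Its gradient is $D^{-1}\E\{\theta|m,\theta+N'=\alpha\}$, whence
\begin{align*}
\Lnorm{\nabla\Psi_m(A)}\leq C\sqrt n/\eta.
\end{align*}
The expectations below are finite: $h(A|m)$ is finite, and $\Psi_m$ lies between its tangent plane at $A$ and a fixed quadratic. The vector
\begin{align*}
\bar A=\E\{A_\kappa|m,m',\xi\}=(\hat v_0+\sqrt\eta\,\xi,\ \hat g-\kappa\hat t)
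\end{align*}
satisfies $\Lnorm{\bar A-A}\leq C\varepsilon\sqrt n$. The conditional Jensen inequality and the tangent-plane inequality give
\begin{align*}
\E\Psi_m(A_\kappa)&\geq\E\Psi_m(\bar A)\\
&\geq\E\Psi_m(A)+\E\{\nabla\Psi_m(A)^\top(\bar A-A)\}\\
&\geq\E\Psi_m(A)-Cn\kappa^2.
\end{align*}
Because $V_{tg}=0$, the quadratic parts of $\E\Psi_m(A_\kappa)$ and $\E\Psi_m(A)$ differ by only $n\kappa^2\trace(V_{tt})/(2\gamma)$. Entropy is at most cross-entropy, so
\begin{align*}
h(A_\kappa|m)\leq-\E\log p(A_\kappa|m)\leq h(A|m)+Cn\kappa^2.
\end{align*}
Subtracting $h(q|m)$ and comparing with~\eqref{eqn:lower}, we obtain
\begin{align} \label{eqn:indep}
I(g^n;m,q)\leq Cn\kappa.
\end{align}

\emph{Step 3: the other message.} We pass from $g^n$ to a smoothed version of $\hat g$; see~\cite{PW} for related continuity properties of entropy. Let $\zeta=\hat g+\sqrt\varepsilon\,\xi'$, with $\xi'$ a new independent standard Gaussian vector. By data processing,
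\begin{align} \label{eqn:dp}
I(v^n;m'|m,q)\geq h(\zeta|m,q)-h(\zeta|v^n,m,q).
\end{align}
For the first term, the maximum-entropy bound gives
\begin{align*}
h(g^n|m,q)&-h(\zeta|m,q)\\
&=h(g^n|\zeta,m,q)-h(\zeta|g^n,m,q)\\
&\leq h(g^n-\zeta)-h(\sqrt\varepsilon\,\xi')\\
&\leq\tfrac{kn}{2}\log(1+C\varepsilon).
\end{align*}
With~\eqref{eqn:indep}, this yields $h(\zeta|m,q)\geq nh(g)-Cn\kappa$. The second term is at most $h(\zeta-\E\{g^n|v^n\})$. The vector in this expression lies within $C\sqrt{\varepsilon n}$, in $L^2$, of the nondegenerate Gaussian vector $g^n-\E\{g^n|v^n\}$. Whitening the latter and using the maximum-entropy bound again, we find that the second term is at most $nh(g|v)+Cn\sqrt\varepsilon$. Substitute both bounds into~\eqref{eqn:dp} and note that $\sqrt\varepsilon\leq\kappa$.
\end{proof}

We can now decide which orders of speech are lossless.

\begin{theorem} \label{tho:main}
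Under Assumption~\ref{assum:Gaussian}, the following hold for all $n_x$ and $n_w$.
\begin{enumerate}
\item Simultaneous speech is lossless if and only if $J_x+J_w\leq J$.
\item The order with $S_x$ first is lossless if and only if $J_x\leq J$.
\item The order with $S_w$ first is always lossless.
\end{enumerate}
If an order is not lossless, then $\inf_nF_n>F^*$.
\end{theorem}

\begin{proof}
If $L=0$, then $J=J_x=J_w=0$ and $S_x$ can transmit $u=x$ alone. Assume $L\neq0$.

\emph{Necessity.} Suppose that $\inf_nF_n=F^*$. By~\eqref{eqn:excess}, there are block lengths and policies for which $\Lnorm{u^n-\hat u}/\sqrt n$ and $\Lnorm{\hat b}/\sqrt n$ are arbitrarily small. We apply Lemma~\ref{lem:converse} to two triples. The triple for $S_x$ is
\begin{align*}
v&=x,\qquad g=u_1-\E\{u_1|x_0\},\\
t&=V_{gx_1}(L_1V_{bb}L_1^\top)^{-1}L_1b.
\end{align*}
Here $\Cov(g|x)=L_1\Cov(w|x)L_1^\top>0$. By~\eqref{eqn:ab}, $V_{bx_0}=0$ and $V_{bx_1}=V_{bb}L_1^\top$. As $V_{gx_0}=0$, we get $V_{tx}=V_{gx}$ and $I(x;g)=J_x$. The triple for $S_w$ is
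\begin{align*}
v=w,\qquad g=u,\qquad t=V_{uw}V_{bb}^{-1}b.
\end{align*}
Here $\Cov(u|w)=\Cov(x|w)>0$, and $V_{bw}=V_{bb}$ gives $V_{tw}=V_{uw}$. In both triples, $g$ is linear in $u$ and $t$ is linear in $b$. Hence $V_{tg}=0$, and the accuracy hypotheses of the lemma can be met with $\varepsilon$ arbitrarily small.

For simultaneous speech, the messages are generated separately given $\omega$. The chain rule gives
\begin{align*}
nI(x;w)&=I(x^n,y_x;w^n,y_w|\omega)\\
&=I(y_x;y_w|\omega)+I(x^n;y_w|y_x,\omega)\\
&\quad+I(w^n;y_x|y_w,\omega)+I(x^n;w^n|y).
\end{align*}
Drop the first and last terms. Bound the other two by Lemma~\ref{lem:converse}, with $v_0$ empty, $\eta=1$, and $m=(y_x,\omega)$ or $m=(y_w,\omega)$, respectively. This gives
\begin{align*}
I(x;w)\geq J_x+I(w;u)-C\sqrt\varepsilon.
\end{align*}
Subtracting $I(x_0;w)$ from both sides and letting $\varepsilon\to0$, we get $J\geq J_x+J_w$.

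If $S_x$ speaks first, use its triple with $v_0=x_0$, $m=(y_x,\omega)$, and $m'=y_w$. The message $y_w$ is generated from $(w^n,m)$, and $(m,q)$ is generated from $x^n$. Therefore
\begin{align*}
nJ_x-Cn\sqrt{\varepsilon/\eta}&\leq I(x^n;y_w|m,q)\\
&\leq I(x^n;w^n|m,q)\\
&\leq h(w^n|q)-h(w^n|x^n).
\end{align*}
The last expression, divided by $n$, depends on neither $n$ nor the policies, and it tends to $J$ as $\eta\to0$. Letting $\varepsilon\to0$ and then $\eta\to0$, we get $J_x\leq J$.

\emph{Sufficiency.} To cover equality in the criteria, we first perturb the target. For $\beta>0$, put $u_1^\beta=x_1-\beta L_1w$ and $u^\beta=(x_0,u_1^\beta)$. Let $P=\delta^{-1}L_1L_1^\top$, so that $0<P<I$. By~\eqref{eqn:ab}, $L_1w=P(I-P)^{-1}u_1+L_1b$, and $b$ is independent of $u$. Differentiating the log-determinant gives
\begin{align*}
\frac{\mathrm d}{\mathrm d\beta}h(u_1^\beta|x_0)\Big|_{\beta=1}=-\trace\big(P(I-P)^{-1}\big)<0.
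\end{align*}
In addition,
\begin{align*}
h(x_1|u^\beta)=h(x_1,L_1w|x_0)+r\log\beta-h(u_1^\beta|x_0).
\end{align*}
Raising $\beta$ slightly above one thus strictly decreases $h(u_1^\beta|x_0)$ and strictly increases $h(x_1|u^\beta)$. In cases (\textit{i}) and (\textit{ii}), fix such a $\beta$. By~\eqref{eqn:entropies}, the pairs $(g,t)$ chosen below then satisfy $h(g)<h(t)$. In each case, $\Lambda_n$ is the lattice that Lemma~\ref{lem:lattice} supplies for the pair.

In case (\textit{i}), take $g=u_1^\beta-\E\{u_1^\beta|x_0\}$ and $t=x_1-\E\{x_1|u^\beta\}$. The messages are
\begin{align} \label{eqn:policy}
y_x=(x_0^n,\ x_1^n\bmod\Lambda_n),\quad y_w=\beta L_1w^n\bmod\Lambda_n.
\end{align}
The difference of the two cosets, together with $x_0^n$, determines $g^n\bmod\Lambda_n$.

In case (\textit{ii}), keep $t$ and the form of $y_x$, and take $g=x_1-\E\{x_1|x_0,w\}$. From $y_x$ and $w^n$, the sender $S_w$ finds $g^n\bmod\Lambda_n$ and decodes $x_1^n$. It transmits the value of $(u^\beta)^n$ computed from the decoded vector.

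In case (\textit{iii}), take $\beta=1$, $g=w-\E\{w|x\}$, and $t=w-\E\{w|u\}=b$. By~\eqref{eqn:ab} and $V_{xx}\geq V_{aa}$,
\begin{align*}
\det V_{gg}=\frac{\det\Xi}{\det V_{xx}}
&=\frac{\det V_{aa}\det V_{bb}\det(I-P)^2}{\det V_{xx}}\\
&<\det V_{bb},
\end{align*}
so again $h(g)<h(t)$. The sender $S_w$ transmits $w^n\bmod\Lambda_n$. Then $S_x$ decodes $w^n$ and transmits the resulting value of $u^n$.

It remains to evaluate the cost. Write $U=(u^\beta)^n$ and $\sigma=s-\E\{s|u^\beta\}$. In all three cases, with probability tending to one, $U$ can be recovered from the messages $y$, and $y$ equals the error-free message pair $y^\circ$, which is a function of $(U,t^n\bmod\Lambda_n)$. (The variable $\omega$ is unused and can be ignored.)

Let $U'$ be a conditionally independent copy of $U$ given $y$. Then $U'=U$ with probability tending to one. Fourth moments are $O(n^2)$, so the Cauchy--Schwarz inequality gives
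\begin{align*}
\E\|U-\hat U\|^2=\tfrac12\E\|U-U'\|^2=o(n).
\end{align*}
Next, $\sigma$ is independent of $u^\beta$, and $t$ is a subvector of $\sigma$. Hence $\sigma=Bt+\sigma^\perp$ for some matrix $B$, where $u^\beta$, $t$, and $\sigma^\perp$ are independent. Lemma~\ref{lem:lattice} then gives $\Lnorm{\E\{\sigma^n|y^\circ\}}=o(\sqrt n)$. Let $\phi(y)$ be a unit vector in the direction of $\hat\sigma$. We have
\begin{align*}
\E\|\hat\sigma\|&=\E\{\phi(y)^\top\sigma^n\}\\
&\leq\E\{\phi(y^\circ)^\top\sigma^n\}+2\E\{\|\sigma^n\|\mathbf 1_{y\neq y^\circ}\}=o(\sqrt n).
\end{align*}
By H\"older's inequality,
\begin{align*}
\E\|\hat\sigma\|^2\leq(\E\|\hat\sigma\|)^{2/3}(\E\|\hat\sigma\|^4)^{1/3}=o(n).
\end{align*}
Thus $s^n-\hat s$ differs from $\sigma^n$ by $o(\sqrt n)$ in $L^2$, and the cost converges to that of a single sender who transmits $u^\beta$. The latter cost is continuous in $\beta$ and equals $F^*$ at $\beta=1$. Hence $F_n\to F^*$.

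Finally, if an order is not lossless, its criterion fails, and the necessity argument shows that $\inf_nF_n>F^*$.
\end{proof}

\begin{remark}
Two features of the scalar equilibrium in~\cite{FSSC} survive the split. The messages~\eqref{eqn:policy} are deterministic. They also do not require the realization of $z$: the senders can apply~\eqref{eqn:policy} to their raw data, and anyone who knows $z^n$ can shift the messages to those of the residuals. As in~\cite{FSSC}, the privacy obtained concerns mean square error only.
\end{remark}

\begin{remark}
Lemmas~\ref{lem:lattice} and~\ref{lem:converse} do not involve the cost, so they apply to other targets as well. Let two senders hold standard Gaussian variables $v_1,v_2$ with correlation $\rho\in(0,1)$. Suppose that, by simultaneous messages, they wish to disclose $v_1-v_2$ while leaving the error in $v_1+v_2$ asymptotically at its prior value. Take $g=v_1-v_2$, and let $t$ be the appropriate multiple of $v_1+v_2$. The proof above shows that this is possible if $2(1-\rho)<(1+\rho)/2$ and impossible if the inequality is strictly reversed. The threshold is therefore $\rho=3/5$.
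\end{remark}

For scalar data, the criteria become thresholds on the privacy ratio.

\begin{corollary} \label{cor:scalar}
Let $n_x=n_w=1$, $V_{xx}=V_{ww}=1$, and $V_{xw}=\rho\in(0,1)$. If $\rho\leq1/\sqrt2$, then for every $\delta>0$ the only lossless order is the one with $S_w$ first. If $\rho>1/\sqrt2$, then
\begin{enumerate}
\item simultaneous speech is lossless if and only if
\begin{align*}
\delta\geq\frac{\ell(1-\rho\ell)}{\rho-\ell},
\end{align*}
where $\ell\in(0,\rho)$ solves $\ell+1/\ell=2\rho+\sqrt{1-\rho^2}$;
\item the order with $S_x$ first is lossless if and only if $\delta\geq1/(4\rho^2-2)$.
\end{enumerate}
\end{corollary}

\begin{proof}
By~\eqref{eqn:ab}, $x-Lw$ and $w-Lx/\delta$ are uncorrelated, that is, $\rho L^2-(1+\delta)L+\delta\rho=0$. The roots have product $\delta$, and $L^2<\delta$, so $L$ is the smaller root. It lies in $(0,\rho)$, and
\begin{align*}
\delta=\frac{L(1-\rho L)}{\rho-L}
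\end{align*}
is an increasing bijection from $(0,\rho)$ onto $(0,\infty)$. We have $V_{uu}=1-2\rho L+L^2$ and $\Cov(x|u)=L^2(1-\rho^2)/V_{uu}$. By~\eqref{eqn:entropies}, the two criteria of Theorem~\ref{tho:main} read
\begin{align*}
L+1/L\leq2\rho+\sqrt{1-\rho^2}\quad\text{and}\quad 2\rho L\geq1.
\end{align*}
Each has a solution $L\in(0,\rho)$ if and only if $\rho^2>1/2$. In that case, they say that $L\geq\ell$ and $L\geq1/(2\rho)$, respectively.
\end{proof}

\section{Numerical Example} \label{sec:example}
We use the example of~\cite{FSSC}, with scalar data of unit variance, correlation $\rho=0.8$, and no side information. Here $J\approx0.511$. By Corollary~\ref{cor:scalar}, the order with $S_x$ first becomes lossless at $\delta\approx1.786$, and simultaneous speech becomes lossless at $\delta\approx1.973$. Table~\ref{tab:example} shows one privacy ratio from each of the three regimes.

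For comparison, suppose that each sender transmits its own variable plus independent Gaussian noise, with a variance in $[0,\infty]$ of its choice. The cost is a linear-fractional function of each noise precision, so its minimum is attained with each sender either silent or fully revealing. That minimum is $F_{\mathrm{lin}}=\min\{1-\delta,-\delta(1-\rho^2)\}$. At $\delta=3$, senders restricted in this way do best by saying nothing, whereas simultaneous lattice messages approach the single-sender cost.

\begin{table}[t]
\centering
\caption{The three regimes for $\rho=0.8$.}
\label{tab:example}
\begin{tabular}{cccccl}
\hline
$\delta$ & $J_x$ & $J_w$ & $F^*$ & $F_{\mathrm{lin}}$ & Lossless orders\\
\hline
$1$ & $0.805$ & $0.112$ & $-0.600$ & $-0.360$ & $S_w$ first\\
$1.9$ & $0.489$ & $0.036$ & $-1.392$ & $-0.900$ & $S_w$ or $S_x$ first\\
$3$ & $0.375$ & $0.014$ & $-2.442$ & $-2.000$ & all three\\
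\hline
\end{tabular}
\end{table}

\section{Conclusions and Future Work} \label{sec:conclusions}
We determined when two cooperating senders, one holding the state and the other the private information, can asymptotically match the single sender of the quadratic Gaussian privacy game by speaking in public. The mutual information between their data takes the place of a secret key, and the amount needed depends on the order of speech. For scalar data with a fixed correlation, a larger privacy ratio makes the criteria easier to meet. The limiting value of the game when a criterion fails remains unknown. Other open cases are games with more than two senders and games in which each sender holds part of the state and part of the private information.

\end{document}
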